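Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# How Far the Relaxation Method for Systems of Smooth Convex Inequalities Can Be Accelerated

**Abstract.** We consider consistent systems of convex inequalities with bounded, $\nu$-Hölder gradients, and measure the error by a weighted sum of the violations. Eremin's relaxation method guarantees an error of order $N^{-1/2}$ in $N$ steps. We show that, in high dimension, a deterministic method which receives at each step the values of the functions and one linear combination of the gradients of the violated inequalities cannot guarantee an order better than $N^{-\min\{(1+3\nu)/2,\,3/2\}}$. We construct a method that attains this order from the sum of squared violations and its gradient, uniformly in the numbers of unknowns and inequalities. From Eremin's original sum and its subgradient, the method attains the same order for $\nu<1/3$, and the order $N^{-1}$ for $\nu>1/3$. Only evaluations of the system are counted.

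This note determines how quickly, in high dimension, one can approach a solution of the system

$$f_j(x)\le 0\qquad(j=1,\dots,m)\tag{1}$$

by combining gradients of violated inequalities, as the relaxation methods of [1, 2] do. The $f_j$ are convex and differentiable on $R^n$. We assume that (1) has a solution within a known distance $R$ of the initial point $p_0$, and that on the ball $|x-p_0|\le 2R$

$$|\nabla f_j(x)|\le L,\qquad |\nabla f_j(x)-\nabla f_j(x')|\le L\,(|x-x'|/R)^{\nu},\tag{2}$$

where $0<\nu\le1$. Given weights $c_j>0$ with sum 1, the error is

$$D(x)=\sum_j c_jf_j^+(x),\qquad f^+=\max\{f,0\}.$$

The process of Theorem 2 in [1] uses $D(x)$ and the sum of the vectors $c_j\nabla f_j(x)$ over the violated inequalities. With relaxation coefficients bounded away from 0 and 2, its best error in $N$ steps is $O(LRN^{-1/2})$. We show that the limit of improvement is $LRN^{-\mu}$, where

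$$\mu=\min\Big\{\frac{1+3\nu}{2},\ \frac32\Big\}.$$

Theorem 3 gives the lower bound for deterministic methods, and Theorem 2 attains it. For $\nu\le2/3$, arbitrarily many inequalities are therefore no harder, in order, than one. For $\nu\ge 2/3$, linear systems are already the hardest. Theorem 1 treats exactly the data of [1]. It is sharp for $\nu<1/3$; for $\nu\ge1/3$ we do not determine the exact order attainable from those data alone.

**I.** The upper estimates rest on six lemmas. By scaling, take $p_0=0$ and $L=R=1$. Let $X$ be a closed convex subset of the unit ball containing $0$ and a solution $x^*$. Until Section IV one may take the whole ball. The letter $C$ denotes constants depending only on $\nu$, and $\preceq$ is the usual order on symmetric matrices.

Fix $\sigma>0$. Let $h_1,h_2,\dots$ be affine functions ("cuts") with gradients $g_i$ and with $h_i(x^*)\le0$. A pair consisting of $p\in X$ and a positive definite matrix $Q$ is called *$k$-admissible* if

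$$h_i(p)+\sigma(Qg_i,g_i)^{1/2}\le1\qquad(i\le k).$$

The function

$$\Phi(p,Q)=|p|^2/\sigma^2+\operatorname{tr}Q-n-\ln\det Q$$

has compact sublevel sets, so it attains a minimum $\Phi_k$ over these pairs. The first component $p_k$ of a minimizing pair is called the *centre*. In particular, $p_0=0$ and $\Phi_0=0$. This construction adds a quadratic penalty to the method of inscribed ellipsoids [3], and the proof of c) below adapts the volume argument of [3, 4].

**Lemma 1.** *The following hold:*

a) $\Phi_k\le\sigma^{-2}+\ln\det\big(I+\sigma^2\sum_{i\le k}g_ig_i^T\big)$;

b) $\Phi_l-\Phi_k\ge|p_l-p_k|^2/\sigma^2$ *for $l>k$;*

c) *if $h_{k+1}(p_k)\ge1$, then $\Phi_{k+1}-\Phi_k\ge2/9$.*

**Proof.** For a), use the admissible pair $p=x^*$, $Q=(I+\sigma^2\sum g_ig_i^T)^{-1}\preceq I$.

Let $(p,Q)$ and $(p',Q')$ be the minimizing pairs for $k$ and $l$. Write $Q=S^2$ and $Q'=SZ^2S$ with $S,Z$ positive definite, and let $\zeta_i$ be the eigenvalues of $Z$. Put $Z_\theta=I+\theta(Z-I)$. The pairs $(p+\theta(p'-p),\,SZ_\theta^2S)$, $0\le\theta\le1$, are $k$-admissible, because $|Z_\theta Sg_i|$ is convex in $\theta$. Hence the derivative of $\Phi$ along this path at $\theta=0$ is nonnegative. The trace term is also convex in $\theta$. Subtracting the derivative from the increment of $\Phi$ gives

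$$\Phi_l-\Phi_k\ge|p'-p|^2/\sigma^2+2\sum_i(\zeta_i-1-\ln\zeta_i).\tag{3}$$

This proves b).

For c), take $l=k+1$ and put

$$a=\frac{p-p'}{2\sigma},\qquad p''=\frac{p+p'}2,\qquad Q''=SZS+aa^T.$$

For $i\le k$, the number $r=(1-h_i(p''))/\sigma$ satisfies $r-(g_i,a)\ge|Sg_i|$ and $r+(g_i,a)\ge|ZSg_i|$. Thus $r\ge0$, and multiplication gives $r^2\ge(Q''g_i,g_i)$. So $(p'',Q'')$ is $k$-admissible. Moreover,

$$2SZS\preceq Q+Q',\qquad \det(SZS)^2=\det Q\det Q',\qquad |p''|^2+\sigma^2|a|^2=\tfrac12(|p|^2+|p'|^2).$$

The inequality $\Phi_k\le\Phi(p'',Q'')$ now yields

$$\Phi_{k+1}-\Phi_k\ge2\ln\big(1+((SZS)^{-1}a,a)\big).\tag{4}$$

The vector $g=g_{k+1}$ is nonzero, and $h_{k+1}(p)\ge1\ge h_{k+1}(p')+\sigma|ZSg|$. Hence $2(g,a)\ge|ZSg|$, and so $|Z^{-1}S^{-1}a|\ge1/2$. If all $\zeta_i\ge1/2$, the right side of (4) is at least $2\ln(9/8)>2/9$. Otherwise the right side of (3) is at least $2\ln2-1>2/9$. The lemma is proved.

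**Lemma 2.** *If $H\succeq I$ and $v_iv_i^T\preceq\beta H$ for $i=1,\dots,k$, then*

$$\ln\det\Big(I+\sum v_iv_i^T\Big)\le\ln\det H+\beta k.$$

**Proof.** The determinant is at most $\det(H+\sum v_iv_i^T)\le\det H\cdot\exp\sum(H^{-1}v_i,v_i)$, and $(H^{-1}v_i,v_i)\le\beta$.

For a finite set $G$ of vectors define

$$\|G\|=\min\{(\operatorname{tr}W)^{1/2}:\ gg^T\preceq W\ \text{ for all }g\in G\}.$$

Then

$$\|\{g\}\|=|g|,\qquad \|G\cup G'\|^2\le\|G\|^2+\|G'\|^2,\qquad \|G+G'\|\le\|G\|+\|G'\|.$$

Indeed, if $W,W'$ serve for $G,G'$ and have positive traces $r^2,r'^2$, then $W+W'$ serves for the union and $(r+r')(W/r+W'/r')$ for the sum.

For a finite sequence $x=(x_i)$, let $V(x)$ be the maximum of $(\sum_s|x_{i_{s+1}}-x_{i_s}|^2)^{1/2}$ over all increasing sequences of indices. This is a seminorm. Finally, put

$$\Gamma(K)=\begin{cases}K^{(1-3\nu)/2},&\nu<1/3,\\ (1+\ln K)^{4/3},&\nu=1/3,\\ 1,&\nu>1/3.\end{cases}$$

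**Lemma 3.** *Let a convex function $f$ satisfy (2) with $\nu\le1/2$. Let $x_0,\dots,x_K$, where $K=2^J$, lie in the unit ball, and put $G=\{\nabla f(x_i)-\nabla f(x_0)\}$. Then*

a) $\|G\|\le CK^{(1-\nu)/2}V(x)^\nu$;

b) $\|G\|\le C(1+V(\omega))^\nu\,\Gamma(K)$, *where $\omega_i=K(x_{i+1}-x_i)$.*

**Proof.** We use dyadic chaining. For $0\le l\le J$, divide $[0,K]$ into $2^l$ equal blocks. Denote by $\xi$ and $\gamma$ the increments of $x$ and of $\nabla f$ over a block. Summing over the blocks of level $l$, set

$$s_l^2=\sum|\gamma|^2,\qquad E_l=2^l\sum(\gamma,\xi).$$

Each element of $G$ is a sum of at most one increment from each level, so $\|G\|\le\sum_l s_l$. By (2) and Hölder's inequality, $s_l^2\le2^{l(1-\nu)}V(x)^{2\nu}$. This gives a).

For b), let a block lead from $x$ to $x+\xi$, and let $|v|\le1$. Convexity and (2) give

$$f(x)+(\nabla f(x),\xi)+(\nabla f(x+\xi),v-\xi)\le f(x+v)\le f(x)+(\nabla f(x),v)+|v|^{1+\nu}.$$

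Thus $(\gamma,\xi)\ge(\gamma,v)-|v|^{1+\nu}$. Taking $v$ along $\gamma$ with $|v|^\nu=|\gamma|/2\le1$, we obtain $(\gamma,\xi)\ge(|\gamma|/2)^{1+1/\nu}$. The inequality between power means then gives

$$s_l\le2\cdot2^{\kappa l}U_l^\nu,\qquad\text{where}\quad U_l=E_l^{1/(1+\nu)},\quad\kappa=\frac{1-3\nu}{2+2\nu}.\tag{5}$$

Mark the two halves of a block of level $l-1$ by primes. Then

$$E_l-E_{l-1}=\tfrac12\sum\big(\gamma'-\gamma'',\,2^l\xi'-2^l\xi''\big).$$

The vectors $2^l\xi'$ and $2^l\xi''$ are the means of $\omega$ over the two halves. Their distance is at most the oscillation of $\omega$ on the block, and the squares of these oscillations sum to at most $V(\omega)^2$. Hence $E_l\le E_{l-1}+V(\omega)s_l$.

Substitute (5) and, if $U_l>U_{l-1}$, divide by $U_l^\nu$. In all cases,

$$U_l\le U_{l-1}+2V(\omega)2^{\kappa l}.$$

Since $U_0\le2$, we have $U_l\le2(1+V(\omega))\Lambda$, where $\Lambda=\sum_{l=0}^J2^{\kappa l}$. By (5), $\sum s_l\le C(1+V(\omega))^\nu\Lambda^{1+\nu}$, and $\Lambda^{1+\nu}\le C\Gamma(K)$. The lemma is proved.

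We now describe the process. Let $d\ge0$ be convex with $d(x^*)=0$, and let $e(x)$ be a subgradient of $d$ at $x$. An *evaluation* supplies $d$ and $e$ at one point.

The process consists of stages. A stage starts with a point $u\in X$ and a power of two $T$. It sets

$$\varepsilon=d(u)/2,\qquad \alpha=1/T,\qquad\sigma^2=1/(9T),\qquad B=I,$$

and begins with no cuts. Write $|x|_B^2=(Bx,x)$. At each step, let $p$ be the centre of the current cuts. Evaluate at $y=(1-\alpha)u+\alpha p$, and find the point $q$ nearest to $p$, in the norm $|\cdot|_B$, in the set

$$P=\{x\in X:\ \ell(x)\le0\},\qquad \ell(x)=d(y)+(e(y),x-y).$$

This set contains $x^*$; the half-space $\ell\le0$ is the one in condition $(*)$ of [1]. Then carry out one of three actions.

1. *Cut.* If $|p-q|_B^2\ge1/T$, add the cut $h(x)=(B(p-q),x-q)/|p-q|_B^2$.
2. *Descent.* Otherwise evaluate at $z=(1-\alpha)u+\alpha q$. If $d(z)\le d(u)-\varepsilon/(2T)$, replace $u$ by $z$.
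3. *Correction.* If this test fails too, put $w=e(z)-e(y)$ and $t=(w,z-y)$, and add $ww^T/(\varepsilon T^2t)$ to $B$.

The stage *succeeds* as soon as $d(u)\le\varepsilon$, and *fails* as soon as $\ln\det B>2T$. The next stage starts from the current $u$, with the same $T$ after a success and with $2T$ after a failure. Initially $u=0$ and $T=1$. The process stops if $d(u)=0$.

Let $u_N$ be the point $u$ held after $N$ evaluations. Multiplying $d$ and $e$ by a positive constant does not change the process, so it needs to know neither $L$ nor $\nu$.

**Lemma 4 (basic).** *A stage has at most $106T$ steps, including at most $2T$ descents, and its sequence of centres satisfies $V(p)\le2$. At descents and corrections $|z-y|\le T^{-3/2}$. At corrections,*

$$t>\varepsilon/(2T),\qquad d(z)\le5Tt.\tag{6}$$

*Suppose that all corrections of the stage satisfy $ww^T/t\preceq W+\beta I$, with the same $W\succeq0$ and $\beta\ge0$. Then the stage succeeds, provided that*

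$$\varepsilon\ge5\max\{\beta T^{-2},\ T^{-3}\operatorname{tr}W\}.\tag{7}$$

**Proof.** After $2T$ descents we would have $d(u)\le\varepsilon$. When no cut is made,

$$|z-y|^2\le|z-y|_B^2<T^{-3},\qquad \ell(z)\le(1-\alpha)d(u)<d(u)-\varepsilon/T.$$

At a correction, convexity gives $t\ge d(z)-\ell(z)>\varepsilon/(2T)$. It also gives $d(z)\le t+2\varepsilon\le5Tt$. This proves (6).

Since $t^2\le(B^{-1}w,w)|z-y|_B^2$, a correction multiplies $\det B$ by

$$1+\frac{(B^{-1}w,w)}{\varepsilon T^2t}\ge1+\frac{tT}{\varepsilon}>\frac32.$$

As $\ln(3/2)>2/5$, the stopping rule allows at most $5T$ corrections.

Each cut has $h(p)=1$ and $h(x^*)\le0$, and its gradient satisfies $\sigma^2gg^T\preceq B/9$. The matrix $B$ only increases, and $\ln\det B\le2T$ whenever a cut is made. After $k$ cuts, Lemmas 1 and 2 give

$$2k/9\le\Phi_k\le9T+2T+k/9.$$

Thus $k\le99T$ and $\Phi_k\le22T$. The total number of steps is at most $106T$, and Lemma 1b) gives $V(p)^2\le22/9<4$.

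Finally, under (7) every matrix added to $B$ is $\preceq H/5$, where $H=I+5W/(\varepsilon T^2)$ and $\ln\det H\le T$. There are at most $5T$ such matrices, so Lemma 2 gives $\ln\det B\le2T$ throughout. The stage cannot fail. The lemma is proved.

The next lemma is what permits nonlinear systems. The gradients of $f_j$ may fill a ball in $R^n$, but those met during a stage lie in an ellipsoid of controlled trace.

**Lemma 5.** *Let $Y$ be the set of points $y$ of one stage. Every convex $f$ satisfying (2) has $\|\nabla f(Y)\|\le C\Gamma(T)$.*

**Proof.** If $\nu>1/2$, then $f/2$ satisfies (2) with exponent $1/2$. We may therefore assume $\nu\le1/2$.

Divide the steps into groups numbered $0,\dots,M$, ending a group at each descent and at the end of the stage. Then $M<2T$. Let $x_i$ be the last point $y$ in group $i$, and $p^{(i)}$ the centre used to form it. For $i<M$ the next value of $u$ is $x_i+\Delta_i$, with $|\Delta_i|\le T^{-3/2}$. Therefore

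$$T(x_{i+1}-x_i)=p^{(i+1)}-x_i+(T-1)\Delta_i.$$

This vector has length at most 3, so $V(x)\le\sum|x_{i+1}-x_i|\le6$. The first sequence on the right has $V\le2$, and the last has $V\le2T(\sum|\Delta_i|^2)^{1/2}\le3$.

Extend $(x_i)$ to the index $K=2T$ by repeating its last term. This adds one jump, of length at most 3, to the displayed sequence. Hence $V(\omega)\le2(2+6+3+3)$, and Lemma 3b) gives

$$\|\{\nabla f(x_i)-\nabla f(x_0)\}\|\le C\Gamma(T).$$

Let group $i$ have $n_i$ steps, and let $V_i$ be the value of $V$ for its centres. Then $\sum n_i\le106T$ and $\sum V_i^2\le4$. Within the group $u$ is fixed, so its points $y$ have $V=V_i/T$.

Let $G_i$ consist of the vectors $\nabla f(y)-\nabla f(x_i)$ for $y$ in group $i$. Apply Lemma 3a) to the group in reverse order, repeating the final term as needed. By Hölder's inequality,

$$\Big\|\bigcup G_i\Big\|^2\le C\sum n_i^{1-\nu}(V_i/T)^{2\nu}\le CT^{1-3\nu}\le C\Gamma(T)^2.$$

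Adding the two estimates and $|\nabla f(x_0)|\le1$ proves the lemma.

**Lemma 6.** *Let $\eta(T)=AT^{-a}(1+\ln T)^b$, where $A\ge d(0)$, and $0<a\le3$, $b\ge0$ depend only on $\nu$. If every stage with $\varepsilon\ge\eta(T)$ succeeds, then $d(u_N)\le C\eta(N)$ for all $N\ge1$.*

**Proof.** Suppose $d(u_N)>0$, and let $T_*$ be the least power of two with $\eta(T_*)\le d(u_N)/2$. All stages begun so far have $\varepsilon\ge\eta(T_*)$, and hence $T\le T_*$.

A stage with parameter $T$ has $\varepsilon\le8\eta(T)$. For $T=1$ this follows from $A\ge d(0)$, and for $T>1$ from the earlier failure at $T/2$. Each success at least halves $\varepsilon$, and $\eta(T)/\eta(T_*)\le(T_*/T)^3$. So there have been at most $4+3\log_2(T_*/T)$ stages with parameter $T$.

Each of them uses at most $212T$ evaluations. Summing over $T$ gives $N\le CT_*$. By the minimality of $T_*$, or directly if $T_*=1$, we have $d(u_N)\le16\eta(T_*)\le C\eta(N)$. The lemma is proved.

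**II.** We apply the process to system (1). In both theorems the system satisfies (2) and has a solution within distance $R$ of $p_0$. The constants do not depend on $n$, $m$ or the weights.

**Theorem 1.** *With the data*

$$d(x)=D(x),\qquad e(x)=\sum_{j:\,f_j(x)>0}c_j\nabla f_j(x),$$

*the process satisfies, for every $N\ge1$,*

$$D(u_N)\le CLR\begin{cases}N^{-(1+3\nu)/2},&\nu<1/3,\\ N^{-1}(1+\ln N)^{4/3},&\nu=1/3,\\ N^{-1},&\nu>1/3.\end{cases}$$

**Theorem 2.** *With the data*

$$d(x)=\tfrac12\sum_jc_jf_j^+(x)^2,\qquad e(x)=\sum_jc_jf_j^+(x)\nabla f_j(x),$$

*the process satisfies $D(u_N)\le CLRN^{-\mu}$ for every $N\ge1$.*

The second set of data is what Theorem 2 of [1] prescribes for the equivalent smooth system $\frac12(f_j^+)^2\le0$.

**Proof of Theorems 1 and 2.** Take $L=R=1$. Then $f_j(0)\le1$, so $d(0)\le1$ in both cases. Fix a stage. Apply Lemma 5 to each $f_j$, and average the resulting matrices with weights $c_j$. We obtain $W_0$ such that

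$$\sum_jc_j\nabla f_j(y)\nabla f_j(y)^T\preceq W_0\quad(y\in Y),\qquad\operatorname{tr}W_0\le C\Gamma(T)^2.$$

Write $e(x)=\sum c_j\chi_j(x)\nabla f_j(x)$. Here $\chi_j$ is the indicator of $f_j>0$ in Theorem 1, and $\chi_j=f_j^+$ in Theorem 2. At a correction put $\delta_j=\chi_j(z)-\chi_j(y)$. Then

$$w=\sum c_j\delta_j\nabla f_j(y)+\sum c_j\chi_j(z)\big(\nabla f_j(z)-\nabla f_j(y)\big).$$

The Cauchy inequality, (2), and $|z-y|\le T^{-3/2}$ give

$$ww^T\preceq2\Big(\sum c_j\delta_j^2\Big)W_0+2\Big(\sum c_j\chi_j(z)^2\Big)T^{-3\nu}I.\tag{8}$$

In Theorem 1 both sums in (8) are at most 1. By (6),

$$ww^T/t\preceq(4T/\varepsilon)(W_0+T^{-3\nu}I).$$

Condition (7) becomes $\varepsilon^2\ge20\max\{T^{-1-3\nu},\,T^{-2}\operatorname{tr}W_0\}$. It holds when $\varepsilon\ge C\Gamma(T)/T$, and Lemma 6 proves Theorem 1.

In Theorem 2 use the inequalities

$$(\nabla f_j(z),z-y)\ge f_j(z)-f_j(y)\ge(\nabla f_j(y),z-y).$$

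They give $t\ge\sum c_j\delta_j(f_j(z)-f_j(y))\ge\sum c_j\delta_j^2$. The second sum in (8) equals $2d(z)$, which is at most $10Tt$ by (6). Thus

$$ww^T/t\preceq2W_0+20T^{1-3\nu}I.$$

Condition (7) becomes $\varepsilon\ge\max\{100T^{-1-3\nu},\,10T^{-3}\operatorname{tr}W_0\}$. In each of the three cases defining $\Gamma$, it holds when $\varepsilon\ge CT^{-2\mu}$. Lemma 6 gives $d(u_N)\le CN^{-2\mu}$, and $D\le\sqrt{2d}$. The theorems are proved.

**III.** We turn to the lower bound. An *$N$-step method* is any deterministic procedure of the following kind. At each step it names a point $x\in R^n$ and learns all the values $f_j(x)$. It then chooses coefficients $\beta_j$ and receives

$$\sum_{j:\,f_j(x)>0}\beta_j\nabla f_j(x).$$

After $N$ steps it returns an arbitrary point $\hat x$. It may know $n,m,c_j,L,R,\nu$, and its memory and computation are unrestricted. The processes of [1] and of Section II are all of this kind.

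**Theorem 3.** *Let $0<\nu\le1$ and $n\ge2N+2$. For every $N$-step method there are weights and a system satisfying (2), with a solution within distance $R$ of $p_0$, for which*

$$D(\hat x)\ge\tfrac1{64}LR(N+1)^{-\mu}.$$

*For $\nu\ge2/3$ the system can be taken linear. For $\nu\le2/3$ it can consist of one inequality. Thus the order in Theorem 2 is optimal for all $\nu$, and the order in Theorem 1 is optimal for $\nu<1/3$.*

**Proof.** We use the resisting-oracle argument of [5] and the local smoothing of [6]. Normalize as before. Put $k=N+1$ and $\delta=k^{-1/2}$. Let $x^1,\dots,x^N$ be the points named, and let $x^k=\hat x$.

Once $x^i$ is named, choose a unit vector $a_i$ orthogonal to $x^1,\dots,x^i$ and to $a_1,\dots,a_{i-1}$. This is possible since $n\ge2k$. In each construction below the answer at $x^i$ depends only on $a_1,\dots,a_i$, so all answers are true for the final system. Both systems have the solution $\delta\sum a_i$, of length 1.

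*The linear system.* Put

$$r_1(x)=\delta-(a_1,x),\qquad r_i(x)=(a_{i-1}-a_i,x)\quad(2\le i\le k).$$

Take the $2k$ inequalities $\pm r_i/2\le0$ with equal weights. They satisfy (2) for every $\nu$. For $l>i$ we have $r_l(x^i)=0$, so these inequalities are not violated and their gradients do not enter the answer. Finally, $\sum_i r_i(x^k)=\delta$. Hence

$$D(x^k)=\frac1{4k}\sum_i|r_i(x^k)|\ge\tfrac14k^{-3/2}.$$

*One inequality.* Put $\rho=\delta/(8k)$ and $b_i=\delta-4i\rho$, and define

$$F(x)=\max\big\{0,\ \max_i\,(b_i-(a_i,x))\big\},\qquad \varphi(x)=\min_{x'}\Big\{F(x')+\frac{|x-x'|^2}{2\rho}\Big\}.$$

Since $F$ is convex and 1-Lipschitz, its Moreau envelope $\varphi$ is convex and satisfies $F-\rho/2\le\varphi\le F$. Its gradient is bounded by 1 and is $1/\rho$-Lipschitz. Both $\varphi(x)$ and $\nabla\varphi(x)$ are determined by $F$ on the ball of radius $\rho$ about $x$.

Take $f_1=\rho^\nu\varphi/2$. It satisfies (2), because $\rho^\nu\min\{1,s/\rho\}\le s^\nu$ for $s\ge0$. On the ball of radius $\rho$ about $x^i$, the $i$-th affine piece is at least $b_i-\rho$, and every later piece is at most $b_i-3\rho$. So later pieces do not affect the answer. Finally, $\varphi(x^k)\ge b_k-\rho/2\ge\delta/4$, and

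$$D(x^k)\ge\rho^\nu\delta/8\ge\tfrac1{64}k^{-(1+3\nu)/2}.$$

The theorem is proved.

**Remark 1.** The process of [1] itself can be as slow as $N^{-1/2}$. Take the inequalities $\pm\theta x_1\le0$, $\pm x_2\le0$ with equal weights, the initial point $(1/2,\theta/2)$, and relaxation coefficients equal to 1. Each step multiplies $D$ by $(1-\theta^2)/(1+\theta^2)$. For $\theta=1/(2\sqrt N)$, the error stays at least $1/(16\sqrt N)$ for $N$ steps.

**Remark 2.** The two rules of [1] differ sharply in how far they can be accelerated. Theorem 1 of that paper uses only $\max_jf_j(x)$ and the gradient of a maximal function. Consider the linear system $b_i-(a_i,x)\le0$, with $a_i,b_i$ as above and $c_k=1/2$. At $x^i$ the maximum is attained only among the first $i$ inequalities, and $D(x^k)\ge\delta/4$. So no deterministic method confined to those data improves on $N^{-1/2}$ in high dimension, even for linear systems. The data of the summation rule give $N^{-1}$ for such systems, by our Theorem 1.

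**Remark 3.** For one smooth function the exponent $(1+3\nu)/2$ is classical [5–7], and the examples in Theorem 3 are of classical type. The main new point is that systems of arbitrary size are no harder than these examples.

The best earlier dimension-free estimates known to me for nonlinear systems are $N^{-1/2}$ from the data of Theorem 1, and $N^{-1}$ for $\nu=1$ when the residual may be smoothed as in [8]. For bilinear problems accessed through matrix–vector products, the exponent $3/2$ appears, up to logarithms, in the lower bounds of [9] and the upper bounds of [10]. Theorem 2 reaches it for nonlinear inequalities with $\nu\ge2/3$, without logarithms, from one value and one gradient per evaluation. Subgradient rates better than $N^{-1/2}$ are obtained in [11] from the geometry of a prescribed domain and set of subgradients. Here both are Euclidean balls, and the gain comes from the summation in $D$.

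The coupling of $y,z,u$ in our process comes from the accelerated level method [12]. Correcting a model whenever a smoothness test fails is an idea used in [10].

**IV.** Nonnegative solutions, the subject of Theorem 3 in [1], can be found at the same rates.

**Theorem 4.** *Let $p_0\ge0$, let (2) hold, and let (1) have a nonnegative solution within distance $R$ of $p_0$. With $X=\{x\ge0:\ |x-p_0|\le R\}$, the process evaluates the system only at nonnegative points and satisfies the estimates of Theorems 1 and 2. For $p_0=(R,\dots,R)$, the lower bound of Theorem 3 also holds for this problem.*

**Proof.** The arguments of Sections I and II apply to this $X$, and all points $u,y,z$ belong to it. For $p_0=(R,\dots,R)$, the ball of radius $R$ about $p_0$ is nonnegative, and it contains the solutions of the examples in Section III.
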